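\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SymInf}{\mathrm{SymInf}}
\newcommand{\SNS}{\mathrm{SNS}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\as}{\mathrm{as}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}

\title{Tolerant Isomorphism Testing of a Low-Sensitivity Function\\ Costs Nearly One Query per Asymmetric Variable}
\author{Claude}
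\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Weinstein and Yoshida showed that isomorphism to a Boolean function with only $k$ asymmetric variables can be tested with $O(k\log k)$ queries. They conjectured that every function far from this form needs $\Omega(\log\log k)$ queries, and suggested that $\Omega(k)$ might be needed.

We prove a nearly linear bound for adaptive \emph{tolerant} testers and functions of low sensitivity. Let $f$ be far from every function with $k$ asymmetric variables. For fixed distance parameters, tolerant testing of isomorphism to $f$ takes $k^{1-o(1)}$ queries if $f$ is noise stable, and $(k/I^2)^{1-o(1)}$ queries if $f$ has average sensitivity $I=o(\sqrt k)$. These bounds hold for each such function, whatever its number $n$ of variables. For comparison, $O(k\log n)$ random examples suffice when $f$ is close to having $k$ asymmetric variables.

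For \emph{standard} testers we prove the conjecture, with the stronger bound $\Omega(\sqrt{\log k})$, for every polynomial threshold function of bounded degree. With no assumption on sensitivity, we show that a class closed under projections has constant-query isomorphism testers exactly when its members are uniformly close to partially symmetric.

The main tool is a bound on the high-order differences of the transcript of an adaptive algorithm that searches for a hidden set. It lets us use moment matching against adaptive algorithms while treating $f$ as a black box.
\end{abstract}

\section{Introduction}

A property tester reads a few values of a function and decides whether the function has a given property or is far from having it~\cite{RS96}. A tolerant tester must also accept functions that almost have the property~\cite{PRR06}. We study the property of being equal to a known function up to the names of the variables.

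For a permutation $\pi$ of $[n]$, let $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$ and $f_\pi(x)=f(x\circ\pi)$. Let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. Two functions are $\delta$-\emph{close} if their distance is at most $\delta$, and $\eps$-\emph{far} if it is at least $\eps$.

\begin{definition}
Let $f:\{0,1\}^n\to\{0,1\}$ and $0\le\delta<\eps$. A $(\delta,\eps)$-\emph{tester for $f$-isomorphism} is a randomized algorithm with query access to $g:\{0,1\}^n\to\{0,1\}$ that, with probability at least $2/3$,
\begin{enumerate}[(i)]
\item accepts if $g$ is $\delta$-close to some $f_\pi$;
\item rejects if $g$ is $\eps$-far from every $f_\pi$.
\end{enumerate}
It is \emph{tolerant} if $\delta>0$. If $\delta=0$ it is a \emph{standard} tester, or $\eps$-\emph{tester}. Testers are adaptive unless we say otherwise.
\end{definition}

Our question is how the cost of this task depends on the structure of the individual function $f$.

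\paragraph{Previous work.}
Fischer et al.~\cite{FKRSS04} posed the problem and gave testers for juntas. Linear lower bounds are known for most functions and most $k$-juntas~\cite{ABCGM13}, and for parities~\cite{BBM12}. Bounds that apply to every function of a broad class are much weaker. Blais and O'Donnell~\cite{BO10} showed that a $k$-junta far from all $(k-1)$-juntas needs $\log k-O(1)$ non-adaptive queries, and hence $\Omega(\log\log k)$ adaptive ones, when $k/n$ is bounded away from $1$. Their hypothesis fails for functions such as majority, in which every variable has small influence. For majority on $k$ of the variables they gave a separate non-adaptive bound of $\Omega(k^{1/12})$. On the algorithmic side, Blais et al.~\cite{BCELR} gave a tolerant tester whose cost depends only on the size of a junta that approximates $f$.

\paragraph{Partially symmetric functions.}
A function on $\{0,1\}^n$ is $(n-k)$-\emph{symmetric} if it is determined by $k$ of its variables together with the Hamming weight $|x|$. Equivalently, it is invariant under permutations of the other $n-k$ variables. Blais, Weinstein and Yoshida~\cite{BWY} gave an $\eps$-tester with $O(k\log k/\eps^2)$ queries for isomorphism to any such function. Chakraborty et al.~\cite{CFGM12} independently obtained a tester whose cost does not depend on $n$. Conjecture~1 of~\cite{BWY} asserts a converse: a function far from $(n-k)$-symmetric needs $\Omega(\log\log k)$ queries. Its authors add that the truth might be $\Omega(k)$.

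The same paper introduces the \emph{symmetric influence} $\SymInf_f(W)$ of a set $W\subseteq[n]$. This is the probability that $f(x)$ changes when the bits of a uniform $x$ that lie in $W$ are permuted at random. Our hypothesis on $f$ concerns the symmetric influence of a small random set.

\begin{definition}
The \emph{symmetric noise sensitivity} of $f$ at rate $\eta$ is $\SNS_f(\eta)=\E_W[\SymInf_f(W)]$, where $W$ contains each index independently with probability $\eta$.
\end{definition}

This quantity is at most the usual noise sensitivity at rate $\eta/2$. It is therefore at most $\eta\cdot\as(f)/2$, where $\as(f)=\sum_i\Pr_x[f(x)\neq f(x\oplus e_i)]$ is the \emph{average sensitivity} (Lemma~\ref{lem:sns}).

\paragraph{Our results.}
Our first main result is a nearly linear lower bound for tolerant testers.

\begin{theorem}\label{thm:tolerant}
For all $0<\alpha<1$ and $0<\delta<\eps<\eps'$ there is $M_0$ with the following property. Let $f$ be $\eps'$-far from $(n-k)$-symmetric, and let $0<\eta\le1/2$ satisfy $\SNS_f(\eta)\le\delta/4$ and $\eta^2k\ge M_0$. Then every $(\delta,\eps)$-tester for $f$-isomorphism makes more than $(\eta^2k)^{1-\alpha}$ queries.
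\end{theorem}

For noise-stable families, such as halfspaces and polynomial threshold functions of bounded degree, $\eta$ is a constant and the bound is $k^{1-o(1)}$. For functions of average sensitivity at most $I$, where $1\le I=o(\sqrt k)$, it is $(k/I^2)^{1-o(1)}$. Circuits of constant depth and polynomial size have $I=\mathrm{polylog}(n)$~\cite{Bop97}, so for them the bound is $k/n^{o(1)}$.

The exponent of $k$ cannot be improved. Suppose that $f$ is $\frac{\eps-\delta}{5}$-close to an $(n-k)$-symmetric function. That function has at most $n^k$ relabelings, and $O(k\log n)$ random examples estimate the distance from $g$ to all of them well enough for a $(\delta,\eps)$-tester. So for functions of average sensitivity $n^{o(1)}$, the cost of tolerant testing equals the number of asymmetric variables needed to approximate $f$, up to a factor $n^{o(1)}$ and a change in the accuracy of the approximation.

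\bigskip
Our second main result removes the tolerance. A \emph{projection} of $f$ to $N$ variables is obtained by substituting, for each variable of $f$, a constant or one of the literals $y_1,\neg y_1,\dots,y_N,\neg y_N$. Not every $y_i$ has to be used.

\begin{theorem}\label{thm:standard}
Fix $A,b>0$ and $0<\eps<\eps'$. Suppose that for every $N$, every projection of $f$ to $N$ variables has average sensitivity at most $AN^{1-b}$. If $f$ is $\eps'$-far from $(n-k)$-symmetric, then every $\eps$-tester for $f$-isomorphism makes $\Omega(\sqrt{\log k})$ queries.
\end{theorem}

Polynomial threshold functions of degree $d$ are closed under projections, and those on $N$ variables have average sensitivity $O_d(N^{2/3})$ by a theorem of Kane~\cite{Kane14}. So the conjecture of~\cite{BWY} holds, with an exponentially larger bound, for every such function of bounded degree and every Boolean combination of boundedly many of them. The bound cannot be raised beyond $\mathrm{polylog}(k)$ even for halfspaces, so tolerance is needed in Theorem~\ref{thm:tolerant}. We explain this in Section~\ref{sec:discussion}.

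A function that is too sensitive for these theorems has a projection in which many variables are influential. For such projections we raise the non-adaptive bound of~\cite{BO10} from $\log k$ to $\Omega(k)$ (Proposition~\ref{prop:index}). This leads to two statements that make no assumption on sensitivity.

\begin{theorem}\label{thm:either}
Fix $0<\alpha<1$ and $0<\delta<\eps<\eps'$, and let $k$ be large enough. If $f$ is $\eps'$-far from $(n-k)$-symmetric, then either $(\delta,\eps)$-testing $f$-isomorphism takes $k^{(1-\alpha)/3}$ queries, or $f$ has a projection for which non-adaptive $\frac{\delta}{16}$-testing of isomorphism takes $\Omega(\delta k^{1/3})$ queries.
\end{theorem}

\begin{theorem}\label{thm:class}
For a class $\calC$ of Boolean functions closed under projections, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\eps>0$ there is $q$ such that every $f\in\calC$ has a $q$-query $\eps$-tester for $f$-isomorphism.
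\item For every $\eps>0$ there is $k$ such that every $f\in\calC$ is $\eps$-close to $(n-k)$-symmetric, where $n$ is the number of variables of $f$.
\item For every $\eps>0$ there is $k$ such that every $f\in\calC$ is $\eps$-close to a $k$-junta.
\end{enumerate}
\end{theorem}

\bigskip
All four theorems rest on one construction, given in Section~\ref{sec:imitate}. We feed each input bit $x_a$ into $s_a$ randomly chosen arguments of $f$. If almost all $s_a$ equal $1$, the result is a slightly noisy relabeling of $f$. If only $k$ of them are nonzero, the result is partially symmetric. We show that an algorithm with few queries sees only the first few moments of the numbers $s_a$, and that these moments can be made equal in the two cases.

Several ingredients are borrowed. Identifying variables at random is the \emph{crunching} of~\cite{CFGM12}. We restore the Hamming weight with a \emph{workspace}, a device that~\cite{BWY} use in their tester. Matching the moments of multiplicities comes from lower bounds for estimating support size~\cite{RRSS09,VV11,WY19}. Chen et al.~\cite{CDST15} combined moment matching with a one-coordinate-at-a-time replacement to obtain non-adaptive bounds from random halfspaces.

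Our contribution is to make moment matching work when $f$ is arbitrary and the algorithm is adaptive. Here each answer may depend on all $n$ arguments of $f$, and no central limit theorem applies. Section~\ref{sec:hidden} shows that the acceptance probability is nevertheless close to a low-degree polynomial in $s_a$ over a short range. We then join these approximations across scales, which removes the dependence on $n$ and gives the exponent $1-\alpha$.

\section{Hidden sets and adaptive queries}\label{sec:hidden}

A $q$-\emph{query search} on a set $R$ of size $r$ is a binary tree of depth at most $q$ in which each internal node $v$ carries a function $u_v:\{-1,1\}^R\to[0,1]$. Given a \emph{hidden set} $S\subseteq R$, we walk down from the root. At $v$ we take the child labeled $1$ with probability
\[
\E_y[u_v(y)\mid y_i=1\text{ for all }i\in S]=\sum_{T\subseteq S}\widehat{u_v}(T),
\]
and otherwise the child labeled $0$. Let $P_S(v)$ be the probability of reaching $v$. For disjoint $A,B\subseteq R$ define
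\[
\Delta_BP_A(v)=\sum_{S\subseteq B}(-1)^{|B\setminus S|}P_{A\cup S}(v),\qquad
\|\Delta_BP_A\|=\sum_{\text{leaves }v}|\Delta_BP_A(v)|.
\]

\begin{lemma}\label{lem:hidden}
For every $m\ge0$ there is $C_m$ such that, for every $q$-query search with $q\ge1$ on a set of size $r\ge\max(m,1)$, a uniformly random $m$-subset $I$ satisfies
\[
\E_I\|\Delta_IP_\emptyset\|\le C_m(q/r)^{m/4}.
\]
\end{lemma}

The case $m=1$ says that one hidden coordinate is hard to notice, in the spirit of Shamir's hide-and-seek problem~\cite{Sha14}. We need the exponent to grow with $m$. The obstacle is that the search may find part of $I$, after which the likelihood ratios become large. We therefore stop the walk as soon as it has paid too much attention to a subset of $I$, and apply induction to the remaining elements.

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. In this proof $C$ denotes constants that depend only on $m$. Since $\|\Delta_IP_\emptyset\|\le2^m$, we may assume $r\ge2m$ and $q\le r$. Put $\kappa=\sqrt{q/r}\le1$, so that our goal is the bound $C\kappa^{m/2}$.

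Let $p_v=\widehat{u_v}(\emptyset)$. If $p_v\in\{0,1\}$ then $u_v$ is constant and the node can be bypassed, so assume $0<p_v<1$. For $T\ne\emptyset$ let $e_v(T)=\widehat{u_v}(T)^2/(p_v(1-p_v))$. Since $\Var u_v\le p_v(1-p_v)$, Parseval's identity gives $\sum_{T\neq\emptyset} e_v(T)\le1$.

Call a nonempty set $T$ \emph{exposed} at an internal node $v$ if the sum of $e_{v'}(T)$ over the path from the root to $v$, inclusive, exceeds $\kappa^{|T|}$. Let $\calA_T$ be the antichain of nodes at which $T$ is exposed for the first time. Along any path at most $q\kappa^{-t}$ sets of size $t$ are exposed. So for a random set $T$ of size $1\le t\le m$,
\begin{equation}\label{eq:exposed}
\E_T\sum_{v\in\calA_T}P_\emptyset(v)\le\frac{q\kappa^{-t}}{\binom rt}\le C\Big(\frac q{r\kappa}\Big)^t=C\kappa^t.
\end{equation}

Call a node $A$-\emph{quiet} if no subset of $A$ is exposed at any of its proper ancestors. Let $\ell_A(v)=\Delta_AP_\emptyset(v)/P_\emptyset(v)$. We claim that for $|A|\le m$ and every antichain $\calA$ of $A$-quiet nodes,
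\begin{equation}\label{eq:quiet}
\sum_{v\in\calA}P_\emptyset(v)\,\ell_A(v)^2\le C\kappa^{|A|}.
\end{equation}
To see this, run the walk with the empty hidden set, and let $v'$ be the node that follows $v$. The likelihood ratio $P_S(v)/P_\emptyset(v)$ equals $\sum_{B\subseteq S}\ell_B(v)$. In the step to $v'$ it is multiplied by $1+\sum_{\emptyset\ne T\subseteq S}a(T)$, where $a(T)$ is $\widehat{u_v}(T)/p_v$ or $-\widehat{u_v}(T)/(1-p_v)$ according to the child taken. Thus $a(T)$ has mean $0$ and second moment $e_v(T)$, and
\[
\ell_B(v')=\ell_B(v)+\sum_{B'\cup T=B,\ T\ne\emptyset}\ell_{B'}(v)\,a(T).
\]
For $B\subseteq A$ this sum has at most $3^m$ terms, and in each of them $\kappa^{-|B|}\le\kappa^{-|B'|}\kappa^{-|T|}$. Put
\[
X(v)=\sum_{B\subseteq A}\kappa^{-|B|}\ell_B(v)^2,\qquad d(v)=\sum_{\emptyset\ne T\subseteq A}\kappa^{-|T|}e_v(T).
\]
By Cauchy--Schwarz, $\E[X(v')\mid v]\le X(v)(1+3^md(v))$. Let $D(v)$ be the sum of $d$ over the proper ancestors of $v$. Then $X(v)\exp(-3^mD(v))$ is a nonnegative supermartingale that starts at $1$. At an $A$-quiet node $D(v)\le2^m$, so optional stopping gives~\eqref{eq:quiet} with $C=\exp(6^m)$.

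By~\eqref{eq:quiet} and Cauchy--Schwarz, the $I$-quiet leaves contribute at most $C\kappa^{m/2}$ to $\|\Delta_IP_\emptyset\|$. Every other leaf $z$ lies below an $I$-quiet node $v\in\calA_T$ for some nonempty $T\subseteq I$. Write $P^v$ for the probabilities in the subtree rooted at $v$. Substituting $P_S(v)=\sum_{A\subseteq S}\Delta_AP_\emptyset(v)$ into $P_S(z)=P_S(v)P^v_S(z)$ gives
\[
\Delta_IP_\emptyset(z)=\sum_{A\subseteq I}\Delta_AP_\emptyset(v)\cdot\Delta_{I\setminus A}P^v_A(z).
\]
An $I$-quiet node is $A$-quiet for every $A\subseteq I$. So the other leaves contribute at most
\begin{equation}\label{eq:rest}
\sum_{\emptyset\ne T\subseteq I}\ \sum_{A\subseteq I}\ \sum_{\substack{v\in\calA_T\\ v\text{ is }A\text{-quiet}}}P_\emptyset(v)\,|\ell_A(v)|\cdot\|\Delta_{I\setminus A}P^v_A\|.
\end{equation}

List the elements of $I$ in random order, and fix which places of the list form $T$ and which form $A$. There are at most $4^m$ choices. Given the sets $A$ and $T$, the set $B=I\setminus(A\cup T)$ is a uniform subset of $R\setminus(A\cup T)$ of a fixed size less than $m$, and the range of the innermost sum does not depend on $B$. Moreover
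\[
\|\Delta_{I\setminus A}P^v_A\|\le\sum_{S\subseteq T\setminus A}\|\Delta_BP^v_{A\cup S}\|.
\]
Each term on the right comes from a $q$-query search on $R\setminus(A\cup T)$: fix the coordinates in $A\cup S$ to $1$ and average over the rest of $T$. That ground set has size at least $r/2$, so by induction the right side has expectation at most $C\kappa^{|B|/2}$ over $B$.

Next, Cauchy--Schwarz and~\eqref{eq:quiet} bound $\sum_vP_\emptyset(v)|\ell_A(v)|$ by $C\kappa^{|A|/2}\big(\sum_{v\in\calA_T}P_\emptyset(v)\big)^{1/2}$. By~\eqref{eq:exposed} and Jensen's inequality, the last factor has expectation at most $C\kappa^{|T|/2}$. Since $|A|+|T|+|B|\ge m$, the expectation of~\eqref{eq:rest} is at most $C\kappa^{m/2}$.
\end{proof}

For a function of an integer variable, write $\Delta p(j)=p(j+1)-p(j)$.

\begin{corollary}\label{cor:hidden}
Mark some leaves of a $q$-query search as accepting, and let $p(j)$ be the acceptance probability when the hidden set is a uniformly random $j$-subset of $R$. If $i+j\le r/2$, then $|\Delta^ip(j)|\le C_i(2q/r)^{i/4}$.
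\end{corollary}

\begin{proof}
Let $J$ and $I$ be random disjoint sets of sizes $j$ and $i$. Then $\Delta^ip(j)$ is the expected sum of $\Delta_IP_J$ over the accepting leaves. Fix $J$ and apply Lemma~\ref{lem:hidden} on $R\setminus J$.
\end{proof}

\section{Symmetric noise sensitivity}\label{sec:sns}

This section relates our hypotheses to standard notions. Let $\NS_f(\theta)$ be the probability that $f(x)$ changes when each bit of a uniform $x$ is flipped independently with probability $\theta$. The passage to projections in the next two lemmas follows Peres~\cite{Per04}.

\begin{lemma}\label{lem:sns}
Every $f$ satisfies $\SNS_f(\eta)\le\NS_f(\eta/2)\le\eta\cdot\as(f)/2$. Also, for every $N$, some projection of $f$ to $N$ variables has average sensitivity at least $N\cdot\NS_f(1/N)$.
\end{lemma}

\begin{proof}
We have $\SymInf_f(W)=2\E\Var[f\mid x_{\overline W},|x|]\le2\E\Var[f\mid x_{\overline W}]$. The right side is the probability that $f$ changes when the bits in $W$ are resampled, and its average over $W$ is $\NS_f(\eta/2)$. Flipping the bits one at a time gives the second inequality. Finally, substitute an independent uniform literal over $y_1,\dots,y_N$ for each variable of $f$. A random edge of $\{0,1\}^N$ then maps to a uniform input and its copy under noise $1/N$.
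\end{proof}

A standard tester can profit from queries of very unusual weight, so we also need to control each Hamming weight separately. Let $\|x\|=\min(|x|,n-|x|)$. Let $\SNS_f(\eta,w)$ be defined like $\SNS_f(\eta)$, with $x$ uniform among the inputs of weight $w$.

\begin{definition}
The function $f$ is $(\rho,\delta)$-\emph{stable} if, for every $w$ and every $j\le\rho\min(w,n-w)$, a uniformly random pair of inputs of weight $w$ at Hamming distance $2j$ receives different values with probability at most $\delta$.
\end{definition}

Permutations of the coordinates act transitively on these pairs. Hence any random pair of weight $w$ whose law is invariant under permutations of the coordinates is uniform once we condition on its distance.

\begin{lemma}\label{lem:stable}
If all projections of $f$ to $N$ variables have average sensitivity at most $\delta N$, then $f$ is $(1/N,\delta)$-stable. If $f$ is $(\rho,\delta)$-stable, then $\SNS_f(\rho\delta,w)\le2\delta$ for every $w$.
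\end{lemma}

\begin{proof}
Let $Nj\le\min(w,n-w)$. Choose random disjoint sets $A_1,B_1,\dots,A_N,B_N$ of size $j$ and one more set of size $w-Nj$. Substitute $y_i$ on $A_i$, $\neg y_i$ on $B_i$, $1$ on the extra set and $0$ elsewhere. A random edge of $\{0,1\}^N$ maps to a uniform pair of weight $w$ at distance $2j$. This proves the first statement.

For the second, permuting the bits in $W$ moves $x$ by a distance $2j$, where $j$ is at most the number of minority bits of $x$ in $W$. That number has mean $\rho\delta\|x\|$, so $j>\rho\|x\|$ with probability at most $\delta$.
\end{proof}

\section{Imitating a function by a partially symmetric one}\label{sec:imitate}

The \emph{rounding} of $G:\{0,1\}^n\to[0,1]$ is the random Boolean function that equals $1$ at $x$ with probability $G(x)$, independently for different $x$. The following theorem holds for every Boolean function.

\begin{theorem}\label{thm:imitate}
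For every $0<\alpha<1$ there are $0<\beta<1/2$ and $M_0$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$, $k\le n$ and $0<\eta\le1/2$, and suppose that $M:=\eta^2k\ge M_0$. Then there are random Boolean functions $g_\yes$ and $g_\no$, the first coupled with a uniformly random permutation $\pi$, such that:
\begin{enumerate}[(i)]
\item if $\|x\|\ge M^{-\beta}n$, then $\Pr[g_\yes(x)\ne f_\pi(x)]\le\SNS_f(\eta,|x|)+M^{-\beta}$;
\item $g_\no$ is the rounding of a random function that is $(n-k)$-symmetric with probability at least $1-2/k$;
\item every adaptive algorithm with at most $M^{1-\alpha}$ queries accepts $g_\yes$ and $g_\no$ with probabilities that differ by at most $M^{-\beta}$.
\end{enumerate}
\end{theorem}

Set $\gamma=\alpha/11$, $\beta=\gamma/4$ and $m=\lceil3/\gamma\rceil$. In this section and in the appendix, $C$ denotes constants that depend only on $\alpha$, and $M$ is large in terms of $\alpha$. Define scales by
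\[
t_0=1,\qquad n_\ell=\eta n/t_\ell,\qquad t_{\ell+1}=t_\ell\lfloor n_\ell^\gamma\rfloor,
\]
and let $L$ be the first index with $n_L\le M^{1-\gamma}$. Since $n_0\ge M$, we have $L\ge1$. The numbers $n_0,\dots,n_L$ decrease by a factor of at least $2$ at each step, and
\begin{equation}\label{eq:nL}
n_L\ge n_{L-1}^{1-\gamma}\ge M^{1-2\gamma}\ge\sqrt M.
\end{equation}
Let $r_\ell=\lceil n_\ell^{1-\gamma}\rceil$. Both random functions are produced by the procedure \textsc{Imitate}, whose input is a list of nonnegative integer \emph{sizes}.

\begin{algorithm}[tbh]
\caption{\textsc{Imitate}$(f,s_1,\dots,s_n)$}
\begin{algorithmic}[1]
\STATE For $0\le\ell\le L$, let $b_\ell$ be $r_\ell$ plus a sum of $m$ independent uniform elements of $\{0,\dots,r_\ell-1\}$.
\STATE \textbf{if} $\sum_as_a+\sum_\ell b_\ell t_\ell>n$ \textbf{then} return the zero function.
\STATE Partition $[n]$ uniformly at random into a \emph{cell} of size $s_a$ for each $a\in[n]$, $b_\ell$ \emph{packets} of size $t_\ell$ for each $\ell$, and a \emph{workspace} that holds the remaining positions.
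\FOR{each $x\in\{0,1\}^n$, independently}
\STATE Start a string $z\in\{0,1\}^n$ by writing $x_a$ throughout the cell of $a$, for every $a$.
\STATE Draw a fresh uniform bit for each packet and write it throughout that packet.
\STATE Fill the workspace uniformly at random subject to $|z|=|x|$, and set $g(x):=f(z)$. If no such filling exists, set $g(x):=0$.
\ENDFOR
\STATE Return $g$.
\end{algorithmic}
\end{algorithm}

The packets serve as camouflage. A cell of size $jt_\ell$ is a union of $j$ packets that all receive the bit $x_a$, so it is a hidden set in the sense of Section~\ref{sec:hidden}. The packets occupy few positions:
\begin{equation}\label{eq:packets}
\sum_\ell b_\ell t_\ell\le C\eta n\sum_\ell n_\ell^{-\gamma}\le C\eta nM^{-\gamma/2}.
\end{equation}

We now choose the sizes. Since $t_L\ge M^\gamma n/(\eta k)$, there is $h<L$ with $t_h\le2n/k<t_{h+1}$. Let $\nu_0$ be the least multiple of $t_h$ that is at least $2n/k$, and let $\nu_i=it_L$ for $1\le i\le m-2$. Then
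\[
2\le\nu_0\le\min(4n/k,\,t_{h+1}),\qquad \nu_0/t_L\le4\eta M^{-\gamma}.
\]
Let $\Lambda_i=\prod_{j\ne i}(1-\nu_j)/(\nu_i-\nu_j)$. By Lagrange interpolation, every polynomial $Q$ of degree at most $m-2$ satisfies $Q(1)=\sum_{i=0}^{m-2}\Lambda_iQ(\nu_i)$. In particular $\sum_i\Lambda_i=1$. For $i\ge1$, the factor $j=0$ of $\Lambda_i$ has absolute value at most $2\nu_0/t_L$, and every other factor has absolute value at most $m$. Hence
\begin{equation}\label{eq:Lambda}
\sum_{i\ge1}|\Lambda_i|\le C\eta M^{-\gamma}\le\eta/2,
\end{equation}
and $\Lambda_0>0$. Write $\Lambda_i^+$ and $\Lambda_i^-$ for the positive and negative parts of $\Lambda_i$. Define two laws on sizes by
\[
\lambda_\yes(1)=1-\eta,\qquad\lambda_\yes(\nu_i)=(1-\eta)\Lambda_i^-/\nu_i,\qquad\lambda_\no(\nu_i)=(1-\eta)\Lambda_i^+/\nu_i,
\]
with the remaining mass of each law at $0$. By~\eqref{eq:Lambda}, the positive sizes have total mass at most $1$ under $\lambda_\yes$ and at most $1/\nu_0$ under $\lambda_\no$, so both laws are well defined. They have the same moments of orders $1,\dots,m-1$.

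Let $g_\yes$ and $g_\no$ be the outputs of \textsc{Imitate} on independent sizes drawn from $\lambda_\yes$ and $\lambda_\no$, respectively. The key estimate concerns a single size.

\begin{lemma}\label{lem:replace}
Fix an algorithm with at most $M^{1-\alpha}$ queries, an index $a$, and arbitrary values for all sizes other than $s_a$. Let $p(s)$ be the probability that the algorithm accepts the output of \textsc{Imitate} when $s_a=s$. Then
\[
\Big|\E_{s\sim\lambda_\yes}p(s)-\E_{s\sim\lambda_\no}p(s)\Big|\le\frac C{nM}.
\]
\end{lemma}

Corollary~\ref{cor:hidden} shows that $p$ is close to a polynomial of degree less than $m$ on the multiples of $t_\ell$ up to $mt_{\ell+1}$. Consecutive ranges share $m$ positive points, so their polynomials nearly agree. The matching moments then cancel the common polynomial. The full proof is in Appendix~\ref{app:replace}.

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
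For (iii), change the laws of $s_1,\dots,s_n$ from $\lambda_\yes$ to $\lambda_\no$ one at a time. By Lemma~\ref{lem:replace}, the acceptance probability changes by at most $C/M\le M^{-\beta}$ in total.

For (ii), condition on the sizes and on Steps 1--3. The output is then the rounding of a function that depends only on $|x|$ and on the bits $x_a$ with $s_a>0$. Under $\lambda_\no$ the number of these bits is binomial with mean at most $n/\nu_0\le k/2$. By Chebyshev's inequality it exceeds $k$ with probability at most $2/k$.

For (i), draw $\pi$ independently of the sizes and let $D=\{a:s_a=1\}$. Carry out Step 3 by giving each $a\in D$ the cell $\{\pi^{-1}(a)\}$, and by splitting $W=\pi^{-1}([n]\setminus D)$ at random among the other cells, the packets and the workspace. The set $W$ is independent of $\pi$ and contains each position independently with probability $\eta$.

Fix $x$ with $\|x\|\ge M^{-\beta}n$. For $c\in\{0,1\}$, the number of indices $a\notin D$ with $x_a=c$ is binomial with mean at least $\eta nM^{-\beta}\ge\sqrt M$. So both numbers are at least $\frac12\eta nM^{-\beta}$, except with probability $8/\sqrt M$. By~\eqref{eq:Lambda}, $\sum_{a\notin D}s_a$ has mean at most $C\eta nM^{-\gamma}$. So it is at most $\eta nM^{-\gamma/2}$, except with probability $CM^{-\gamma/2}$. These events depend only on the sizes, and they all hold except with probability $M^{-\beta}$.

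Suppose that they hold, and let $y=x\circ\pi$. By~\eqref{eq:packets}, the cells and packets inside $W$ have total size at most $C\eta nM^{-\gamma/2}$. This is less than both the number of zeros and the number of ones of $y$ in $W$. Hence everything fits and the workspace can be filled. The string $z$ agrees with $y$ outside $W$ and has the same weight. Given $\pi$ and the sizes, its law is invariant under permutations of $W$. So $z$ is distributed as $y$ with its bits in $W$ permuted at random. As $y$ is uniform among the strings of weight $|x|$, this proves (i).
\end{proof}

\begin{lemma}\label{lem:far}
Fix $\eps<\eps'$. If $f$ is $\eps'$-far from $(n-k)$-symmetric, then $g_\no$ is $\eps$-far from every relabeling of $f$ with probability $1-o(1)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $G:\{0,1\}^n\to[0,1]$ be $(n-k)$-symmetric. For each permutation $\sigma$, the expected distance from $f_\sigma$ to the rounding of $G$ is
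\[
\E_x|G(x)-f_\sigma(x)|=\int_0^1\dist(\mathbf 1[G>\theta],f_\sigma)\,d\theta\ge\eps',
\]
because every $\mathbf 1[G>\theta]$ is $(n-k)$-symmetric. By Hoeffding's inequality, the probability that some $f_\sigma$ is within distance $\eps$ is at most $n!\exp(-2(\eps'-\eps)^22^n)$. Now use (ii) and $n\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolerant}]
Apply Theorem~\ref{thm:imitate}, and let $o(1)$ refer to $M\to\infty$. Averaging (i) over $x$ gives $\E\dist(g_\yes,f_\pi)\le\delta/4+o(1)$. By Markov's inequality $g_\yes$ is $\delta$-close to $f_\pi$ with probability at least $3/4-o(1)$, so a tester accepts it with probability at least $1/2-o(1)$. By Lemma~\ref{lem:far}, a tester accepts $g_\no$ with probability at most $1/3+o(1)$. By (iii), it makes more than $M^{1-\alpha}$ queries.
\end{proof}

\section{Isomorphism testing without tolerance}\label{sec:standard}

A standard tester may reject $g_\yes$, since $g_\yes$ need not resemble $f_\pi$ on inputs with very few ones or very few zeros. We answer such queries with a true relabeling of $f$. The seam between the two parts is placed at weights that the tester seldom queries.

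\begin{proposition}\label{prop:standard}
There is an absolute constant $c$ such that the following holds for all $0<\eps<\eps'$ and all $k$ large enough in terms of $\eps,\eps'$. Let $q\ge1$, $\delta=2^{-q}/100$, $0<\rho\le1$ and $B=1/(\rho\delta)$. If $f$ is $(\rho,\delta)$-stable and $\eps'$-far from $(n-k)$-symmetric, and $k\ge B^{cq}$, then there is no $q$-query $\eps$-tester for $f$-isomorphism.
\end{proposition}

\begin{proof}
Suppose that $\mathcal T$ is such a tester, and run it on $f_\pi$ for uniform $\pi$. The $100q$ bands $\{x:B^{-i-1}n<\|x\|<B^{-i}n\}$, $1\le i\le100q$, are disjoint. So one of them is queried with probability at most $0.01$. Let $\tau=B^{-i}$ for this band. Call $x$ \emph{dense} if $\|x\|\ge\tau n$ and \emph{sparse} if $\|x\|\le\tau n/B$. Let $\mathcal T'$ act like $\mathcal T$, except that it rejects instead of querying the band. Then $\mathcal T'$ accepts $f_\pi$ with probability at least $2/3-0.01$.

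Write $[g,g']$ for the function that equals $g$ on dense inputs and $g'$ elsewhere. Let $\pi'$ be a uniform permutation independent of everything else. We change the input of $\mathcal T'$ in three steps:
\[
f_\pi\ \longrightarrow\ [f_\pi,f_{\pi'}]\ \longrightarrow\ [g_\yes,f_{\pi'}]\ \longrightarrow\ [g_\no,f_{\pi'}].
\]
Fix the coins of $\mathcal T'$. Its decision tree then contains fewer than $2^q$ queries.

For the first step, let $U$ be the set of indices at which some sparse query of the tree has its minority bit. Then $|U|\le2^q\tau n/B\le\rho\tau n$. Starting from $\pi$, take the elements $a\in U$ in increasing order and move the value $a$ to position $\pi'^{-1}(a)$ by at most one transposition. The resulting permutation $\sigma$ satisfies $\sigma^{-1}=\pi'^{-1}$ on $U$, so $f_\sigma=f_{\pi'}$ on all sparse queries of the tree.

Replacing $(\pi,\pi')$ by $(\pi\theta,\pi'\theta)$, for a fixed permutation $\theta$, replaces $\sigma$ by $\sigma\theta$. Hence $\sigma$ is uniform, and the law of $(x\circ\pi,x\circ\sigma)$ is invariant under permutations of the coordinates. For dense $x$ this pair is at distance at most $2|U|\le2\rho\|x\|$, so $f_\pi(x)\ne f_\sigma(x)$ with probability at most $\delta$. Thus $f_\sigma$ and $[f_\pi,f_{\pi'}]$ agree on the whole tree except with probability $2^q\delta=0.01$.

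For the other two steps, take $g_\yes$ and $g_\no$ from Theorem~\ref{thm:imitate} with $\alpha=1/2$ and $\eta=\rho\delta$, and set $c=200/\beta$. Then $M=k/B^2\ge\sqrt k$ and $M^\beta\ge B^{100q}$. In particular (i) applies to every dense input, $M^{-\beta}\le\delta$, and $q\le\sqrt M$. By (i) and Lemma~\ref{lem:stable}, $g_\yes$ differs from $f_\pi$ at a given dense input with probability at most $3\delta$. So the second step changes the acceptance probability by at most $0.03$. The third changes it by at most $0.01$ by (iii), since an algorithm can simulate $f_{\pi'}$ without queries.

Thus $\mathcal T'$, and hence $\mathcal T$, accepts $[g_\no,f_{\pi'}]$ with probability at least $2/3-0.06>0.6$. But $\tau\le0.01$, so this function differs from $g_\no$ on an $o(1)$ fraction of the inputs. By Lemma~\ref{lem:far}, applied with $(\eps+\eps')/2$ in place of $\eps$, it is $\eps$-far from every relabeling of $f$ with probability $1-o(1)$. This is a contradiction.
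\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Suppose that $q\ge1$ queries suffice, and let $\delta=2^{-q}/100$ and $N=\lceil(A/\delta)^{1/b}\rceil$. By Lemma~\ref{lem:stable}, $f$ is $(1/N,\delta)$-stable. Since $N/\delta=2^{O(q)}$, Proposition~\ref{prop:standard} gives $k\le2^{O(q^2)}$.
\end{proof}

\section{Sensitive functions and classes closed under projections}\label{sec:class}

We handle sensitive functions by a reduction from communication complexity, a method introduced to property testing in~\cite{BBM12}.

\begin{proposition}\label{prop:index}
Let $2\le k\le n/2$. Suppose that $f$ is a $k$-junta that is $\eps$-far from all $(k-1)$-juntas, or that $f$ is $(n-k)$-symmetric and $\eps$-far from $(n-k+1)$-symmetric. Then $\eps$-testing $f$-isomorphism takes $\Omega(k)$ non-adaptive queries and $\Omega(\log k)$ adaptive queries.
\end{proposition}

\begin{proof}
After relabeling, write $f(x)=F(x_1,\dots,x_k,|x|)$ with $F$ defined on all of $\{0,1\}^k\times\{0,\dots,n\}$. In the junta case let $F$ ignore its last argument. For $h:[k]\to[n]$ let $g_h(x)=F(x_{h(1)},\dots,x_{h(k)},|x|)$. If $h$ is injective, then $g_h$ is a relabeling of $f$. Otherwise $g_h$ is a $(k-1)$-junta in the first case and $(n-k+1)$-symmetric in the second, so it is $\eps$-far from every relabeling of $f$.

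In the index problem Alice holds $a\in\{0,1\}^{k-1}$, Bob holds $j\in[k-1]$, and Bob must output $a_j$ after one message from Alice. With public coins and error $1/3$, the message needs $\Omega(k)$ bits~\cite{KNR99}. Alice sets $h(i)=2i-a_i$ for $i<k$, and Bob sets $h(k)=2j$. Then $h$ is injective exactly when $a_j=1$. For each query $x$ of a non-adaptive tester, Alice sends $F(x_{h(1)},\dots,x_{h(k-1)},c,|x|)$ for both $c=0$ and $c=1$. Bob can now run the tester on $g_h$, so the number of queries is $\Omega(k)$. An adaptive tester with $q$ queries gives a non-adaptive one with fewer than $2^q$.
\end{proof}

\begin{lemma}\label{lem:core}
If a function on $N$ variables has average sensitivity at least $cN>0$, then for some $k\ge cN/2$ it has a projection to $2k$ variables that is a $k$-junta and is $c/4$-far from all $(k-1)$-juntas.
\end{lemma}

\begin{proof}
Consider the average sensitivity minus $c/2$ times the number of variables. This potential starts at $cN/2$ or more. Suppose that flipping some variable changes the function with probability less than $c/2$. Fixing that variable at random lowers the average sensitivity by exactly this probability in expectation, so one of its two values increases the potential. Fix variables in this way for as long as possible.

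The number $k$ of remaining variables is at least the potential, and flipping any one of them changes the function with probability at least $c/2$. Add $k$ unused variables. A $(k-1)$-junta ignores one of the $k$ relevant variables, so it is at distance at least $c/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:either}]
Let $N=\lceil k^{1/3}\rceil$ and $\eta=2/N$, so that $\eta^2k\ge k^{1/3}$. If $\SNS_f(\eta)\le\delta/4$, apply Theorem~\ref{thm:tolerant}. Otherwise Lemma~\ref{lem:sns} gives a projection to $N$ variables with average sensitivity at least $\delta N/4$. Apply Lemma~\ref{lem:core} to it, and then Proposition~\ref{prop:index}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (a). Suppose that for some $c>0$ and every $N$, the class has a member on $N$ variables with average sensitivity at least $cN$. By Lemma~\ref{lem:core} and Proposition~\ref{prop:index}, (a) then fails for $\eps=c/4$. So for every $\delta>0$ there is $N$ such that all members on $N$ variables have average sensitivity at most $\delta N$. By Lemma~\ref{lem:stable}, every member of $\calC$ is then $(1/N,\delta)$-stable. Given $\eps$, take $q$ from (a) and $\delta=2^{-q}/100$. Proposition~\ref{prop:standard} with $\eps'=2\eps$ gives a single $k$ for which no member is $2\eps$-far from $(n-k)$-symmetric. This proves (b).

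Assume (b), let $f\in\calC$, and add a very large number of unused variables to $f$. The padded function is in $\calC$. So there is a set $T$ of at most $k$ variables whose complement has symmetric influence at most $2\eps$. With probability tending to $1$ as the padding grows, a random permutation of that complement replaces all original variables outside $T$ by unused ones. Hence resampling the original variables outside $T$ changes $f$ with probability at most $3\eps$. Some fixing of these variables therefore gives a $k$-junta that is $3\eps$-close to $f$. This proves (c).

Finally, (c) implies (a) by~\cite[Theorem 1.3]{BCELR}. That theorem gives an absolute constant $C$ and a tester for isomorphism at distance $\eps$ which, with high probability, makes $\tilde O(2^{k/2}/\eps)$ queries whenever $f$ is $\eps/C$-close to a $k$-junta. We stop it if it exceeds this bound.
\end{proof}

\section{Discussion}\label{sec:discussion}

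The gap between Theorems~\ref{thm:tolerant} and~\ref{thm:standard} is inherent. In $\pm1$ notation, let $f(x)=\mathrm{sign}(\sum_is_ix_i)$, where $n$ is odd, $s_i=\pm1$ and $\sum_is_i=1$. This function has constant correlation with $\sum_is_ix_i/\sqrt n$. An $(n-k)$-symmetric function with $1\le k\le n/2$ has correlation $O(\sqrt{k/n})$ with the same linear form. So $f$ is $\Omega(1)$-far from $(n-k)$-symmetric for some $k=\Omega(n)$, and tolerant testing at small constant distances takes $n^{1-o(1)}$ queries.

On the other hand, Ron and Servedio~\cite{RS15} test whether $g$ is a signed majority with $\mathrm{poly}(\log n,1/\eps)$ queries. If $g$ is close to one, then its correlation with $\sum_ix_i/\sqrt n$ approximately determines the fraction of positive signs, and a constant number of samples estimate this correlation. Signed majorities that differ in a fraction $\theta$ of their signs are $O(\sqrt\theta)$-close. So standard testing of $f$-isomorphism takes only $\mathrm{polylog}(n)$ queries. It would be interesting to find the right power of $\log k$ in Theorem~\ref{thm:standard}.

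The proof of Theorem~\ref{thm:tolerant} is not specific to isomorphism. Consider any property that is closed under relabeling and has $2^{o(2^n)}$ members, all of them $\eps'$-far from $(n-k)$-symmetric. If a single member $f$ has $\SNS_f(\eta)\le\delta/4$, then the same lower bound holds for $(\delta,\eps)$-testing the property. Only the union bound in Lemma~\ref{lem:far} changes.

Our results do not decide the conjecture of~\cite{BWY} for arbitrary individual functions. In Theorems~\ref{thm:either} and~\ref{thm:class} the hard function may be a projection of $f$ and not $f$ itself. The construction needs $\eta\gg1/\sqrt k$, because copying $k$ bits into $n$ positions disturbs the weight by about $n/\sqrt k$, and the workspace has to absorb this. We do not know whether the factor $\eta^2$ in Theorem~\ref{thm:tolerant} can be improved by other means.

\appendix

\section{Proof of Lemma~\ref{lem:replace}}\label{app:replace}

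We may assume that the algorithm is deterministic and never repeats a query. Let $q=\lfloor M^{1-\alpha}\rfloor$. For $s\ge1$ and $0\le\ell\le L$ put
\[
\varphi(s)=\frac{p(s)-p(0)}s,\qquad\xi_\ell=\frac1{\eta n\,n_\ell^2}.
\]
A \emph{level-$\ell$ size} is a positive multiple of $t_\ell$ that is at most $mt_{\ell+1}$.

\subsection{Approximation at one scale}

\begin{lemma}\label{lem:local}
For each $0\le\ell\le L$ there is a polynomial $Q_\ell$ of degree at most $m-2$ such that $|\varphi(s)-Q_\ell(s)|\le C\xi_\ell$ for every level-$\ell$ size $s$.
\end{lemma}

\begin{proof}
Write $r=r_\ell$, $t=t_\ell$ and $J=m\lfloor n_\ell^\gamma\rfloor$, and note that $J\le r/2$. By~\eqref{eq:nL} we have $q\le M^{1-11\gamma}\le n_\ell^{1-9\gamma}$. Hence
\begin{equation}\label{eq:qr}
(q/r)^{1/4}\le n_\ell^{-2\gamma}.
\end{equation}
For $T\ge r$ and $0\le j\le J$, let $p_T(j)$ be the acceptance probability when $s_a=jt$ and Step 1 is forced to choose $b_\ell=T-j$. We claim that
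\begin{equation}\label{eq:pT}
|\Delta^ip_T(j)|\le C(q/r)^{i/4}\qquad\text{for }0\le i\le m,\ i+j\le J.
\end{equation}

Condition on the numbers of packets at the other levels. The total in Step 2 does not depend on $j$. If it exceeds $n$, the acceptance probability is constant in $j$. Otherwise, carry out Step 3 in two stages. First place the other cells, the packets of the other levels, the workspace, and $T$ sets of size $t$, and condition on this placement. Then choose a uniformly random $j$-subset $S$ of these $T$ sets to form the cell of $a$. The remaining $T-j$ sets are the packets of level $\ell$.

For a query $x$ and $y\in\{-1,1\}^T$, fill the $i$th set with $x_a$ if $y_i=1$ and with $1-x_a$ otherwise, and complete $z$ as in \textsc{Imitate}. Let $u_x(y)$ be the probability that this yields the value $1$. The function $u_x$ does not depend on $S$ or $j$. Given $S$, distinct queries are answered independently, and the answer to $x$ is $1$ with probability $\E[u_x(y)\mid y_i=1\text{ for all }i\in S]$. So the algorithm is a $q$-query search with hidden set $S$, and Corollary~\ref{cor:hidden} gives~\eqref{eq:pT}.

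Let $\omega$ be the probability mass function of $b_\ell$. It is a shifted convolution of $m$ uniform laws on intervals of length $r$, and the first difference of each of these has $\ell_1$ norm $2/r$. Hence $\sum_b|\Delta^i\omega(b)|\le(2/r)^i$ for $i\le m$. Now
\[
F(j):=p(jt)=\sum_{T\ge r}\omega(T-j)\,p_T(j).
\]
Apply the product rule $\Delta^m(uv)(j)=\sum_i\binom mi\Delta^iu(j)\,\Delta^{m-i}v(j+i)$ to each term. With~\eqref{eq:pT} and $1/r\le(q/r)^{1/4}$, this gives
\[
|\Delta^mF(j)|\le C\sum_{i=0}^m(2/r)^i(q/r)^{(m-i)/4}\le C(q/r)^{m/4}\qquad\text{for }0\le j\le J-m.
\]
By Newton's forward difference formula and~\eqref{eq:qr}, for $0\le j\le J$,
\[
\Big|F(j)-\sum_{i<m}\binom ji\Delta^iF(0)\Big|\le\binom Jm\cdot C(q/r)^{m/4}\le Cn_\ell^{-\gamma m}\le Cn_\ell^{-3}.
\]
The sum on the left is a polynomial in $s=jt$ of degree less than $m$ with constant term $p(0)$. Write it as $p(0)+sQ_\ell(s)$, and divide the inequality by $s\ge t=\eta n/n_\ell$.
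\end{proof}

\subsection{Joining the scales}

For $\ell<L$, the points $t_{\ell+1},2t_{\ell+1},\dots,mt_{\ell+1}$ are sizes of both level $\ell$ and level $\ell+1$. By Lemma~\ref{lem:local}, the polynomial $D_\ell=Q_\ell-Q_{\ell+1}$ is at most $C\xi_{\ell+1}$ in absolute value at these points. Since its degree is at most $m-2$, interpolation gives
\begin{equation}\label{eq:patch}
|D_\ell(s)|\le C\xi_{\ell+1}\quad\text{and}\quad|D'_\ell(s)|\le C\xi_{\ell+1}/t_{\ell+1}\qquad\text{for all real }0\le s\le t_{\ell+1}.
\end{equation}

The size $1$ has level $0$, the size $\nu_0$ has level $h$, and $\nu_1,\dots,\nu_{m-2}$ have level $L$. The numbers $\xi_\ell$ grow geometrically. So summing the first bound in~\eqref{eq:patch} over $\ell<h$ gives $|\varphi(1)-Q_h(1)|\le C\xi_h$. Lemma~\ref{lem:local} gives the same bound at $\nu_0$.

Let $e=\varphi-Q_L=(\varphi-Q_h)+\sum_{\ell=h}^{L-1}D_\ell$. Since $\nu_0\le t_{h+1}$, the first bound in~\eqref{eq:patch} gives $|e(\nu_0)|\le C\xi_L$. Lemma~\ref{lem:local} gives $|e(\nu_i)|\le C\xi_L$ for $i\ge1$. The second bound in~\eqref{eq:patch} gives
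\[
|e(1)-e(\nu_0)|\le C\xi_h+C\sum_{\ell=h+1}^L\frac{\nu_0\xi_\ell}{t_\ell}\le\frac C{nM}+\sum_{\ell=h+1}^L\frac C{nMn_\ell}\le\frac C{nM},
\]
where we used $n_h\ge\eta k/2$, $\nu_0\le4n/k$ and $t_\ell=\eta n/n_\ell$.

By the definition of the two laws, the difference that we must bound equals $(1-\eta)$ times
\[
\varphi(1)-\sum_{i\ge0}\Lambda_i\varphi(\nu_i)=e(1)-\sum_{i\ge0}\Lambda_ie(\nu_i)=\big(e(1)-e(\nu_0)\big)+\sum_{i\ge1}\Lambda_i\big(e(\nu_0)-e(\nu_i)\big).
\]
The first equality holds because $Q_L$ has degree at most $m-2$, and the second because $\sum_i\Lambda_i=1$. By~\eqref{eq:Lambda} and~\eqref{eq:nL}, the last sum is at most $C\eta\xi_L=C/(nn_L^2)\le C/(nM)$ in absolute value. This proves Lemma~\ref{lem:replace}.\qed

\end{document}
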